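# A Short Proof of the $\mathcal O(n\log n\log N)$ Bound for the Resource Allocation Problem with Convex Cost Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shi, Zhang and Qin showed that $N$ indivisible units can be allocated optimally among $n$ players with separable convex costs in $\mathcal O(n\log n\log N)$ time, when function evaluations, arithmetic operations and comparisons have unit cost. We give a short proof of this theorem. Each player runs an ordinary binary search for its own optimal share. Comparing the sum of the $n$ current guesses with $N$ always allows one of the searches to take its next step. The proof needs no phases, no blocks of units and no greedy subroutine, and it covers all $n$ and $N$, with ties allowed.

*Key words:* resource allocation; separable convex optimization; binary search; selection from sorted lists

## 1 Introduction

Let $n$ and $N$ be positive integers, and let $f_1,\dots,f_n$ be real-valued convex functions on $[0,N]$. The resource allocation problem asks how to share $N$ units among $n$ players at the least total cost:

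$$\min \sum_{i=1}^n f_i(x_i)\quad\text{s.t.}\quad \sum_{i=1}^n x_i=N,\quad x_i\in\{0,1,\dots,N\}. \tag{1}$$

The greedy algorithm of Gross [8] and Fox [5] hands out one unit at a time and takes $\mathcal O((n+N)\log n)$ time. Katoh et al. [13] obtained the polynomial bound $\mathcal O(n^2(\log N)^2)$, and Galil and Megiddo [7] obtained $\mathcal O(n(\log N)^2)$. The main theorem of Shi et al. [15, Theorem 2] is the bound $\mathcal O(n\log n\log N)$. The stronger bound $\mathcal O(n\log(N/n))$ is due to Frederickson and Johnson [6], with later proofs by Hochbaum [10] and by Kaplan et al. [12]. Our aim is a simpler proof of the theorem of [15], not a faster algorithm.

The shortest earlier proofs that we know use scaling. Shi et al. group the units into blocks, run the greedy algorithm on the blocks, and repeat with smaller blocks. Kaplan et al. [12, Section 4.2] give a leaner argument of this kind, which yields the theorem even if their soft heap is replaced by an ordinary heap. The multiway selection algorithm of Rahn et al. [14], which builds on Varman et al. [16], halves a common step size in each round. Such proofs need a greedy subroutine, a schedule of block sizes, control of the error caused by rounding to whole blocks, and a bound on the work left for the next phase.

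The proof given here uses none of these. We run $n$ binary searches side by side. If the current guesses sum to at most $N$, then the guess with the smallest marginal cost is not too high. Otherwise, the guess with the largest marginal cost is too high. The running time is then the product of three factors: $n$ searches, $\mathcal O(\log N)$ steps per search, and $\mathcal O(\log n)$ time per step.

For $n=2$, this rule is the familiar double binary search for selection from two sorted arrays (see Bird [2, Chapter 4]), and a three-array version appears in [9]. The idea of pruning the lists with the smallest and largest medians has circulated on programming forums. The closest proof for general $n$ that we know is that of Chen and Dumitrescu [3, Section 2.2], in a communication model. They pad the input so that the target is a median, and they discard equally many elements from the two extreme lists. This requires a balanced choice of upper and lower medians and a counting lemma that tracks parities. Joshi [11] also keeps an interval for each list and moves units between two extreme lists, with a sketched proof. Both methods preserve a balance between the two sides of the cut. We let the guesses be out of balance and use the sign of the imbalance to choose a single interval to halve. We have not seen this argument stated for general $n$, although it is elementary enough that it may be folklore.

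Section 2 recalls the standard description of an optimal solution. Section 3 presents the algorithm and proves the theorem. Section 4, which the proof does not need, shows that a different choice of guesses replaces $\log N$ by $\log(N/n)$. Section 5 concludes.

As in the bounds quoted above, an evaluation of $f_i$, an arithmetic operation and a comparison each take unit time. Inside $\mathcal O(\cdot)$, we read $\log z$ as $\max\{1,\log_2 z\}$. The only outside fact we use is that a balanced search tree with at most $n$ keys supports insertion, deletion, minimum and maximum in $\mathcal O(\log n)$ worst-case time [4, Chapter 13].

## 2 Marginal Costs

For $x=1,\dots,N$, define the marginal cost and the *key* of the $x$-th unit of player $i$ by

$$g_i(x)=f_i(x)-f_i(x-1),\qquad \kappa_i(x)=\big(g_i(x),\,i,\,x\big).$$

Keys are compared lexicographically, so their last two entries only break ties. The $nN$ keys are distinct, and by convexity $\kappa_i(x)$ increases with $x$.

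Let $\lambda$ be the $N$-th smallest key, and let $y_i$ be the number of keys of player $i$ that are at most $\lambda$. Then $\sum_i y_i=N$, and for all $i$ and all $x=1,\dots,N$,

$$x\le y_i\iff \kappa_i(x)\le\lambda. \tag{2}$$

The vector $y$ is optimal for (1). Indeed, every feasible allocation costs $\sum_i f_i(0)$ plus the marginal costs of its $N$ units, and $y$ uses $N$ units with the smallest marginal costs. It remains to compute $y$.

## 3 Bisection Algorithm

A binary search for $y_i$ makes a guess $c_i$ and asks whether $c_i\le y_i$. By (2), this amounts to comparing $\kappa_i(c_i)$ with $\lambda$, which we do not know. The following lemma shows that, among the pending questions, one can always be answered without knowing $\lambda$.

**Lemma 1.** *Let $I$ be a nonempty set of players. Let $c_i\in\{1,\dots,N\}$ for $i\in I$, and let $c_i=y_i$ for $i\notin I$.*

*(a) If $\sum_{i=1}^n c_i\le N$, then the player $p\in I$ with the smallest key $\kappa_p(c_p)$ has $c_p\le y_p$.*

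*(b) If $\sum_{i=1}^n c_i> N$, then the player $p\in I$ with the largest key $\kappa_p(c_p)$ has $c_p> y_p$.*

*Proof.* We have $\sum_{i\in I}(c_i-y_i)=\sum_{i=1}^n c_i-N$. In case (a), some $j\in I$ therefore has $c_j\le y_j$, so $\kappa_p(c_p)\le\kappa_j(c_j)\le\lambda$ by (2). In case (b), some $j\in I$ has $c_j>y_j$, so $\kappa_p(c_p)\ge\kappa_j(c_j)>\lambda$. In both cases, (2) applied to $p$ gives the claim. □

The algorithm keeps an interval $[l_i,u_i]$ with integer endpoints for each player. We call player $i$ *open* if $l_i<u_i$. Its guess is always the rounded midpoint

$$c_i=\left\lceil \frac{l_i+u_i}{2}\right\rceil. \tag{3}$$

**Algorithm 1** Bisection Algorithm

```
1: l_i ← 0, u_i ← N for i = 1, ..., n
2: while some player is open do
3:     if c_1 + ... + c_n ≤ N then
4:         l_p ← c_p, where p is the open player with the smallest κ_p(c_p)
5:     else
6:         u_p ← c_p − 1, where p is the open player with the largest κ_p(c_p)
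7:     end if
8: end while
9: return (l_1, ..., l_n)
```

**Correctness.** We claim that $l_i\le y_i\le u_i$ for all $i$ throughout. This holds at the start. If it holds before an iteration, then each open player has $0\le l_i<c_i\le u_i\le N$, and each other player has $c_i=l_i=y_i$. Lemma 1, with $I$ the set of open players, shows that the update preserves the claim. When no player is open, the output is therefore $y$.

**Complexity.** Since $c_p-1<(l_p+u_p)/2\le c_p$, either update leaves the integer $u_p-l_p$ at most half as large as before. Each player is thus chosen at most $\lfloor\log_2N\rfloor+1$ times. We store the keys $\kappa_i(c_i)$ of the open players in a balanced search tree and keep the sum $\sum_i c_i$ in a variable. Setting these up takes $\mathcal O(n\log n)$ time. An iteration removes the smallest or the largest key, updates one guess and the sum, and inserts at most one new key. This takes $\mathcal O(\log n)$ time.

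We have proved the main theorem.

**Theorem 1.** *For all positive integers $n,N$ and all convex $f_1,\dots,f_n:[0,N]\to\mathbb R$, Algorithm 1 returns an optimal solution of (1) after at most $n(\lfloor\log_2N\rfloor+1)$ iterations. In the unit-cost model, it runs in $\mathcal O(n\log n\log N)$ time.*

### 3.1 A Simple Example

Take $n=3$, $N=7$ and $f_i(x)=ix(x+1)/2$, so that $g_i(x)=ix$. All three intervals start as $[0,7]$. In the table, a dash marks a player that is no longer open.

| Iteration | Guesses | Sum | Marginal costs | Update |
|---|---|---|---|---|
| 1 | 4, 4, 4 | 12 | 4, 8, 12 | $u_3\leftarrow3$ |
| 2 | 4, 4, 2 | 10 | 4, 8, 6 | $u_2\leftarrow3$ |
| 3 | 4, 2, 2 | 8 | 4, 4, 6 | $u_3\leftarrow1$ |
| 4 | 4, 2, 1 | 7 | 4, 4, 3 | $l_3\leftarrow1$ |
| 5 | 4, 2, 1 | 7 | 4, 4, – | $l_1\leftarrow4$ |
| 6 | 6, 2, 1 | 9 | 6, 4, – | $u_1\leftarrow5$ |
| 7 | 5, 2, 1 | 8 | 5, 4, – | $u_1\leftarrow4$ |
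| 8 | 4, 2, 1 | 7 | –, 4, – | $l_2\leftarrow2$ |
| 9 | 4, 3, 1 | 8 | –, 6, – | $u_2\leftarrow2$ |

The tie in iteration 5 is broken by the player index. The output $(4,2,1)$ uses the seven smallest marginal costs $1,2,2,3,3,4,4$, and its total cost is $19$.

## 4 Doubling Algorithm

Lemma 1 does not require the guesses to be midpoints, so the players may use other search strategies. The *doubling algorithm* is Algorithm 1 with (3) replaced by

$$c_i=\min\left\{2l_i+1,\ \left\lceil \frac{l_i+u_i}{2}\right\rceil\right\}.$$

This is the standard doubling search (see Bentley and Yao [1]). Open players still have $l_i<c_i\le u_i$, and the others still have $c_i=l_i$. The correctness proof and the cost per iteration are therefore unchanged.

Consider the iterations in which player $i$ is chosen. Call one a *doubling step* if it sets $l_i\leftarrow 2l_i+1$. Such a step doubles $l_i+1$, which starts at $1$ and never exceeds $y_i+1$. Hence there are at most $\log_2(y_i+1)$ doubling steps.

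Any other step either sets $u_i\leftarrow c_i-1\le 2l_i$ or raises $l_i$ to the rounded midpoint. In both cases $u_i\le 2l_i$ afterwards, and this inequality persists because the interval only shrinks. From the first such step on, $u_i-l_i\le l_i\le y_i$ and every guess is the rounded midpoint. At most $\lceil\log_2(y_i+1)\rceil$ further steps follow.

In total, player $i$ is chosen at most $2\log_2(y_i+1)+2$ times. Since $\sum_i y_i=N$, concavity gives $\sum_i\log_2(y_i+1)\le n\log_2(1+N/n)$, and we obtain the following.

**Theorem 2.** *Under the assumptions of Theorem 1, the doubling algorithm returns an optimal solution of (1) after at most $2n\log_2(1+N/n)+2n$ iterations. In the unit-cost model, it runs in $\mathcal O(n\log n\log(N/n))$ time.*

This is a factor $\log n$ above the bound of [6]. Kaplan et al. [12] achieve $\mathcal O(n+\sum_i\log(y_i+1))$ using soft heaps.

## 5 Conclusion

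The $\mathcal O(n\log n\log N)$ bound for problem (1) follows from binary search and one observation: the sum of the guesses tells us which extreme guess can be decided. The factor $\log n$ comes only from finding that guess. It would be interesting to remove this factor while keeping the proof equally short.
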